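# Second Order Enclosures for Obstacle Problems and a Complementarity Scheme of Interior Order 5/2 for Curved Free Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the error made when the obstacle problem for the Laplacian in $\mathbf R^d$, $d\ge2$, is replaced by a linear complementarity problem with an M-matrix on a uniform grid. We treat solutions with compact support, and Dirichlet problems in a cube whose solution is positive and sufficiently smooth near the fixed boundary. If the right-hand side $f$ has bounded second derivatives, the usual difference scheme has maximum error $O(h^2)$, with no logarithmic factor and no assumption on the free boundary. For a $3^d$-point scheme with averaged data, boundedness of $f$ suffices. This gives enclosures for interval data which overestimate by $O(h^2)$. If $f$ is smooth and positive on the contact set, and the free boundary is smooth and has no flat points, we identify the leading term of the error. Raising the obstacle by $h^2f/24$ in the Mehrstellen scheme then gives the order $5/2$ on compact subsets of the noncontact set. An example shows that this exponent is sharp in the plane.

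*AMS Subject Classifications:* 90C33, 65G20, 65N15, 35R35.

*Keywords:* Linear complementarity problem, obstacle problem, M-matrix, discretization error, interval computation.

## 1. Introduction

Let $f$ be a bounded real function on $\mathbf R^d$, $d\geq 2$. The obstacle problem asks for a function $u$ with

$$u\ge0,\qquad f-\Delta u\ge0,\qquad u\,(f-\Delta u)=0. \tag{1}$$

The boundary of $\{u>0\}$ is called the free boundary. Replacing $\Delta$ by a monotone difference operator with mesh size $h$ leads to a linear complementarity problem (LCP) with an M-matrix.

In [1] Alefeld and Schäfer showed that three interval iterations converge to the optimal enclosure of the solution set of such an LCP with interval data. Their motivating application, taken from [19], is a one-dimensional free boundary problem in which the intervals absorb the discretization error. See also [2]. To enclose the solution of (1) in several dimensions one needs to know this error. The difficulty is that the second derivatives of $u$ jump across an unknown set which may have singularities, and the truncation error there does not tend to zero.

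The classical maximum norm estimates for linear finite elements [4], [17] are of order $h^2$ up to logarithmic factors. A second order estimate for difference methods was given in [9] under additional smoothness assumptions on the solution. For a posteriori bounds we refer to [18], and for the approximation of the free boundary to [7].

Section 2 fixes the setting. In Section 3 we prove the bound $O(h^2)$ for compactly supported solutions when $f$ has bounded second derivatives. The free boundary may be arbitrarily singular, and $f$ may vanish on it. The main step is Theorem 3.1: singular integrals of $\Delta u$ with even kernels are bounded. For isotropic stencils we obtain a formula for the constant and, by means of [1], enclosures for interval right-hand sides.

In Section 4 we assume that $f$ is smooth and positive on the contact set, and that the free boundary is smooth. If it has no flat points, the discrete solution equals $u+h^2w+O(h^{5/2})$ on compact subsets of $\{u>0\}$, where $w$ solves an explicit linear Dirichlet problem. For isotropic stencils the boundary values of $w$ do not depend on the direction of the free boundary. Hence $w$ can be removed without locating that boundary (Theorem 4.2). Section 5 contains two examples. To our knowledge the bound without logarithm for general free boundaries, the expansion and the corrected scheme are new.

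We mention that leading error terms have been studied for optimal stopping problems with one space variable. See [10] and, on a formal level, [12].

## 2. Preliminaries and notation

### 2.1. Solutions and stencils

We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $S$ for the unit sphere, $\chi_E$ for the characteristic function of $E$, and $\operatorname{av}_E$ for the mean value over $E$.

By a *solution* we mean a function $u\in C^1(\mathbf R^d)$ with compact support and $\Delta u\in L^\infty$ which satisfies (1) almost everywhere. We put

$$\Omega=\{u>0\},\qquad \Lambda=\{u=0\},\qquad \Gamma=\partial\Omega .$$

Since $u\in W^{2,p}$ for finite $p$, we have $\Delta u=f\chi_\Omega$ almost everywhere. Let $M_0=\sup|f|$, and let $M_1$ and $M_2$ be the Lipschitz constants of $f$ and $\nabla f$.

A *stencil* is a finitely supported family $a_k=a_{-k}\ge0$, $k\in\mathbf Z^d\setminus\{0\}$, with $\sum a_kkk^T=2I$ and $a_{e_i}>0$ for the coordinate vectors $e_i$. We set $k_0=\max\{|k|:a_k>0\}$ and

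$$L_hV(x)=h^{-2}\sum_ka_k\big(V(x+hk)-V(x)\big),\qquad q(\xi)=\tfrac12\sum_ka_k(k\cdot\xi)^4 .$$

For smooth $V$, Taylor's formula gives

$$L_hV=\Delta V+\tfrac{h^2}{12}\,q(\partial)V+O(h^4). \tag{2}$$

The usual $(2d+1)$-point stencil has $q(\xi)=\sum\xi_i^4$. We call a stencil *isotropic* if $q(\xi)=|\xi|^4$. An example in every dimension is

$$a_k=6\prod_{i=1}^d\pi_{k_i},\qquad k\in\{-1,0,1\}^d\setminus\{0\},\qquad \pi_0=\tfrac23,\quad\pi_{\pm1}=\tfrac16 .$$

For $d=2$ this is the nine-point Mehrstellen stencil.

### 2.2. The discrete problem

A *grid* is any translate $Z$ of $h\mathbf Z^d$. For finite $E\subset Z$ let $\partial E$ consist of the points $x+hk\notin E$ with $x\in E$ and $a_k>0$. The maximum principle states that $L_hV\ge0$ on $E$ implies $\max_EV\le\max_{\partial E}V$.

Let $D$ be bounded and open, $D_h=D\cap Z$, and let $B_R$ contain $D_h$, $\partial D_h$ and the support of $u$. For an approximation $F$ of $f$ we consider

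$$\min\{U,\;F-L_hU\}=0\quad\text{on }D_h. \tag{3}$$

Unless stated otherwise, $U=u$ on $Z\setminus D_h$. This is an LCP whose matrix $A$ represents $-L_h$ on $D_h$. The function $p_0=(R^2-|x|^2)/(2d)$ is positive in $B_R$ and satisfies $L_hp_0=-1$. Hence $A$ is an M-matrix, and (3) has exactly one solution.

**Remark 2.1.** If $D$ contains the support of $u$, the exterior values are zero. Dirichlet problems are covered as follows.

Let $u$ solve (1) in $D=(0,1)^d$ with $f\in C^2(\overline D)$. Suppose that near $\partial D$ it is positive and of class $C^4$, both up to the boundary. Extend it with the same smoothness to a function which is positive in $B_\rho\setminus D$ and equals $\max\{0,\rho-|x|\}^2$ for $|x|\ge\rho-1$, where $\rho$ is large. Put $f=\Delta u$ in $B_\rho\setminus D$ and $f=\Delta(\rho-|x|)^2$ outside $B_\rho$. This is a solution in our sense, and $\Gamma$ has gained one sphere. The same construction works in the class $C^\infty$.

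For $h=1/N$, $Z=h\mathbf Z^d$ and a stencil supported in $\{-1,0,1\}^d$, problem (3) is then the usual discrete Dirichlet problem.

**Lemma 2.1.** *Let $U$ satisfy (3) with arbitrary exterior values, and let $\varepsilon,\eta\ge0$.*

*a) If $V\ge-\varepsilon$ and $L_hV\le F+\eta$ on $D_h$, and $U\le V+\varepsilon$ on $\partial D_h$, then $U\le V+\varepsilon+\eta p_0$ on $D_h$.*

*b) If at each point of $D_h$ either $V\le\varepsilon$ or $L_hV\ge F-\eta$, and $V\le U+\varepsilon$ on $\partial D_h$, then $V\le U+\varepsilon+\eta p_0$ on $D_h$.*

*Proof.* Put $W=U-V-\varepsilon-\eta p_0$ in a) and $W=V-U-\varepsilon-\eta p_0$ in b). Then $W\le0$ on $\partial D_h$, and $L_hW\ge0$ at all points of $D_h$ where $W>0$. By the maximum principle there are no such points. □

The next estimate follows from Theorem 6.3.8 in [15].

**Lemma 2.2.** *Let $x\in Z$ and $E=Z\cap B_r(x)$. If $L_hV=0$ on $E$ and $|V|\le1$ on $E\cup\partial E$, then $|V(x+he_i)-V(x)|\le Ch/r$, where $C$ depends only on the stencil.*

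### 2.3. Regularity of the free boundary

For $0<\varepsilon\le1/4$ let $\mathcal P(\varepsilon)$ be the class of nonnegative $u\in C^1(\mathbf R^d)$, with arbitrary support, such that $0\in\Gamma$ and $\Delta u=f\chi_\Omega$ for some $f$ with $f(0)=1$ and Lipschitz constant at most $\varepsilon$. For $r\le1$ this class is invariant under the rescaling $u_r(y)=r^{-2}u(ry)$.

**Theorem 2.1.** *a) If $u\in\mathcal P(\varepsilon)$, then $|D^2u|\le C(d)$ almost everywhere in $B_{1/(4\varepsilon)}$.*

*b) For each $\mu>0$ there are $\varepsilon,\alpha,C>0$, depending only on $d$ and $\mu$, with the following property. If $u\in\mathcal P(\varepsilon)$ and $|\Lambda\cap B_1|\ge\mu|B_1|$, then for some $\nu\in S$ the sets $\Lambda$ and $\{y\cdot\nu\le0\}$ coincide in $B_1$ outside $\{|y\cdot\nu|\le C|y|^{1+\alpha}\}$.*

These are the optimal regularity theorem and Caffarelli's thickness criterion [8]. For variable $f$ see [6] and [16]. The uniform version b) follows from the flatness criterion in these papers by compactness. Indeed, a limit as $\varepsilon\to0$ is an entire convex solution whose contact set has positive measure. It is therefore close to a half-space solution on a small ball, and so are the approximating functions.

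## 3. Error bounds and enclosures of second order

### 3.1. Even singular integrals of $\Delta u$

A singular integral of a bounded function, truncated at distance $h$, can be of size $|\log h|$. We show that this does not happen for $\Delta u$ if the kernel is even.

**Theorem 3.1.** *Let $\kappa\in C^1(S)$ be even with mean value zero. Let $f$ be Lipschitz continuous and let $u$ be a solution with support in $B_R$. Then*

$$T(x,a):=\int_{|y|>a}\frac{\kappa(y/|y|)}{|y|^d}\,\Delta u(x+y)\,dy$$

*satisfies $|T(x,a)|\le C(M_0+RM_1)$ for all $x\in\mathbf R^d$ and $a>0$. The constant depends only on $d$ and $\kappa$.*

*Proof.* In Steps 1–3 we consider $u\in\mathcal P(\varepsilon)$. Put $m(r)=|\Lambda\cap B_r|/|B_r|$, and let $H(r)$ be the trace-free part of $\operatorname{av}_{B_r}D^2u$.

Step 1: There is $\mu\in(0,1/4)$ such that $u\in\mathcal P(\mu)$ and $m(r)\le\mu$ for $1\le r\le1/\mu$ imply

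$$\theta^TH(1)\theta\le-\frac1{2d}\qquad\text{for all }\theta\in\Lambda\cap S. \tag{4}$$

Otherwise take counterexamples $u_j,\theta_j$ with $\mu_j\to0$. By Theorem 2.1 a), a subsequence converges in $C^1_{\rm loc}$ to an entire function with bounded Hessian and Laplacian $1$, which vanishes at $0$ together with its gradient. By Liouville's theorem the limit is $\frac12y^TNy$ with $\operatorname{tr}N=1$. Any accumulation point $\theta$ of the $\theta_j$ satisfies $\theta^TN\theta=0$. Since $H_j(1)\to N-I/d$, we get $\theta_j^TH_j(1)\theta_j\to-1/d$, a contradiction.

We fix this $\mu$ and choose $\varepsilon\le\mu$ according to Theorem 2.1 b). Let $r_1$ be the largest $r\in(0,1]$ with $m(r)\ge\mu$, and $r_1=0$ if there is none.

Step 2: We show that

$$\int_{r_1<|y|<1}\chi_\Lambda(y)\,|y|^{-d}\,dy\le C. \tag{5}$$

In the sense of distributions,

$$\partial_r\frac{\chi_{B_r}}{|B_r|}=\Delta\,\frac{\max\{0,r^2-|y|^2\}}{2r|B_r|}.$$

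Testing with $D^2u$, integrating by parts and taking trace-free parts gives

$$rH'(r)=\operatorname{av}_{\theta\in S}\big[(d\,\theta\theta^T-I)\,\Delta u(r\theta)\big].$$

This holds first for smooth functions. By mollification its integrated form holds for $u$. Now $\Delta u(r\theta)=1-\chi_\Lambda(r\theta)+O(r)$, and $H$ is bounded and trace-free on $(0,1]$. With the Frobenius norm we obtain, for almost every $r$,

$$\frac r2\,\frac{d}{dr}|H|^2=-d\,\operatorname{av}_{\theta\in S}\big[\theta^TH(r)\theta\;\chi_\Lambda(r\theta)\big]+O(r).$$

For $r_1<r\le\mu$ we may apply (4) to $u_r$. Hence

$$r\,\frac d{dr}|H|^2\ge\operatorname{av}_{\theta\in S}\chi_\Lambda(r\theta)-Cr .$$

We integrate against $dr/r$ and use the boundedness of $H$. The radii between $\mu$ and $1$ contribute at most $C|\log\mu|$. This proves (5).

Step 3: The integral of $\kappa$ over any hemisphere is zero. If $r_1>0$, Theorem 2.1 b) applied to $u_{r_1}$ yields

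$$\int_{|y|<r_1}\big|\chi_\Lambda-\chi_{\{y\cdot\nu\le0\}}\big|\,|y|^{-d}\,dy\le C .$$

Together with (5) and $\Delta u=1-\chi_\Lambda+O(|y|)$ this gives

$$\Big|\int_{a<|y|<1}\kappa(y/|y|)\,|y|^{-d}\,\Delta u(y)\,dy\Big|\le C,\qquad 0<a<1. \tag{6}$$

Step 4: Let $u\neq0$ be as in the theorem. Then $M_1>0$, because $\int\Delta u=0$.

Let first $x\in\Gamma$. We have $f(x)\ge0$, since otherwise $u$ would be strictly superharmonic near a minimum. Put $r_0=\varepsilon f(x)/M_1$. If $r_0>0$, the function $u(x+r_0y)/(f(x)r_0^2)$ belongs to $\mathcal P(\varepsilon)$. By (6), the region $|y|<r_0$ contributes at most $CM_0$ to $T(x,a)$. For $r_0\le|y|\le R$ we have $|\Delta u(x+y)|\le(1+1/\varepsilon)M_1|y|$, which contributes at most $CRM_1$. The remaining region contributes at most $CM_0R^{-d}|B_R|$.

Finally let $x\notin\Gamma$, and let $x_0\in\Gamma$ be a nearest point, at distance $\rho$. In $B_\rho(x)$ either $\Delta u=0$, or $\Delta u=f$ and $\rho\le R$. Thus $|y|<2\rho$ contributes at most $C(M_0+RM_1)$. For $a\ge2\rho$ we have $|T(x,a)-T(x_0,a)|\le CM_0$, since the gradient of the kernel is $O(|y|^{-d-1})$. □

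**Remark 3.1.** The idea of following the harmonic quadratic part of $u$ through the scales is used, for example, in [3]. The cancellation of even kernels on half-spaces is familiar from [5]. Estimate (5) is what allows us to use it uniformly near singular points.

### 3.2. The error bound

We fix a function $\psi$, namely the convolution of $d+4$ copies of $\chi_{[-1/2,1/2]^d}$ with a radial probability density in $C_c^\infty$. Let its support lie in $B_{\rho_0}$. Averaging the data by such splines is a classical device; see [13]. With $\sigma(\xi)=\sum a_k(1-\cos k\cdot\xi)$ we define $K$ by its Fourier transform

$$\hat K(\xi)=\frac1{|\xi|^2}-\frac{\hat\psi(\xi)}{\sigma(\xi)} .$$

We write $\psi_h=h^{-d}\psi(\cdot/h)$ and $K_h=h^{-d}K(\cdot/h)$.

**Lemma 3.1.** *There are $K_1\in L^1(\mathbf R^d)$ and an even $\kappa\in C^\infty(S)$ with mean value zero such that*

$$K(y)=\kappa(y/|y|)\,|y|^{-d}\chi_{\{|y|>1\}}+K_1(y).$$

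*For an isotropic stencil $\kappa=0$.*

*Proof.* The function $\sigma$ vanishes exactly on $2\pi\mathbf Z^d$, and $\sigma=|\xi|^2-q(\xi)/12+O(|\xi|^6)$. Moreover $\hat\psi=1-c|\xi|^2+O(|\xi|^4)$. Near zero we therefore have $\hat K=s_0+s_2$, where

$$s_0(\xi)=c-\frac{q(\xi)}{12|\xi|^4},\qquad|\partial^\beta s_2(\xi)|\le C_\beta|\xi|^{2-|\beta|}.$$

Let $\eta\in C_c^\infty(B_1)$ be radial and equal to one near zero. Then

$$\hat K=\eta s_0+\eta s_2+(1-\eta)|\xi|^{-2}-(1-\eta)\hat\psi/\sigma .$$

The function $\hat\psi$ is rapidly decreasing and vanishes to order $d+4$ at the other zeros of $\sigma$. So the second and fourth terms have integrable derivatives up to order $d+1$, and their inverse transforms are $O((1+|y|)^{-d-1})$. The dyadic pieces of the third term have inverse transforms with $L^1$ norms $O(4^{-j})$.

Since $s_0$ is even and homogeneous of degree zero, its inverse transform is a multiple of Dirac's measure plus a principal value kernel $\kappa(y/|y|)|y|^{-d}$ of the stated kind ([20], Chapter III). Convolving it with the inverse transform of $\eta$ gives a bounded function which differs from this kernel by $O(|y|^{-d-1})$. In the isotropic case $s_0$ is constant. □

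**Theorem 3.2.** *Let $u$ be a solution and let $U$ solve (3). Then the following estimates hold on $D_h$, with $C$ depending only on the stencil.*

*a) If the stencil is isotropic and $F=\psi_h*f$, then*

$$|U-u|\le\gamma M_0h^2,\qquad\gamma:=2\|K\|_{L^1}+2^d\rho_0^2 .$$

*b) For any stencil, if $M_1<\infty$ and $F=\psi_h*f$, then $|U-u|\le C(M_0+RM_1)h^2$.*

*c) For any stencil, if $M_1,M_2<\infty$ and $F=f$, then $|U-u|\le C(M_0+RM_1+R^2M_2)h^2$.*

*Proof.* Put $V=u+h^2K_h*\Delta u$ and $\varepsilon_0=\sup|V-u|$. The function $V$ is continuous, and $\hat V=\hat u\,|h\xi|^2\hat\psi(h\xi)/\sigma(h\xi)$. Therefore

$$L_hV=\psi_h*\Delta u\le\psi_h*f, \tag{7}$$

with equality at all points whose distance from $\Lambda$ exceeds $\rho:=\rho_0h$.

At any other point $x$ choose $y\in\Lambda$ with $|x-y|\le\rho$. The mean of $u$ over a ball of radius $r$ differs from the value at the center by at most $M_0r^2/(2d+4)$. Since $u\ge0$ and $B_\rho(x)\subset B_{2\rho}(y)$, we get

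$$u(x)\le2^d\operatorname{av}_{B_{2\rho}(y)}u+\frac{M_0\rho^2}{2d+4}\le\frac{2^{d+2}+1}{2d+4}\,M_0\rho^2\le2^dM_0\rho^2 .$$

For $F=\psi_h*f$ both parts of Lemma 2.1 now apply with $\eta=0$ and $\varepsilon=\varepsilon_0+2^dM_0\rho^2$. Hence

$$|U-u|\le2\varepsilon_0+2^d\rho_0^2M_0h^2 .$$

In case a) we have $\varepsilon_0\le\|K\|_{L^1}M_0h^2$. In case b), Lemma 3.1 and Theorem 3.1 with $a=h$ give $\varepsilon_0\le C(M_0+RM_1)h^2$. In case c) we apply Lemma 2.1 with $\eta=\sup|\psi_h*f-f|\le CM_2h^2$. □

### 3.3. Enclosures for interval data

Let $\underline f\le\overline f$ be measurable functions bounded in absolute value by $M$. Let $\mathcal U$ be the set of all solutions which vanish outside $D$ and belong to some measurable $f$ with $\underline f\le f\le\overline f$. We number the points of $D_h$ as $x^1,\dots,x^n$ and define an interval vector $[b]$ by

$$[b_i]=\big[(\psi_h*\underline f)(x^i),\;(\psi_h*\overline f)(x^i)\big].$$

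Since $A$ is an M-matrix, Theorems 3.1–3.4 in [1] apply. The total step, single step and symmetric single step methods for $A$ and $[b]$ converge to one interval vector $[x^*]$. It contains the solution of the LCP for every $b\in[b]$, and its endpoints are the solutions for $\overline b$ and $\underline b$.

**Theorem 3.3.** *Let the stencil be isotropic.*

*a) For all $u\in\mathcal U$ and $i=1,\dots,n$ we have*

$$u(x^i)\in[x_i^*]+\gamma Mh^2\,[-1,1].$$

*b) If $\mathcal U$ contains solutions for $\underline f$ and for $\overline f$, then each endpoint of this interval is within $2\gamma Mh^2$ of a value $u(x^i)$ with $u\in\mathcal U$.*

*Proof.* For $u\in\mathcal U$ and $F=\psi_h*f$, problem (3) is the LCP with matrix $A$ and a vector $b\in[b]$. Its solution lies in $[x^*]$, so Theorem 3.2 a) gives a). Taking $f=\underline f$ and $f=\overline f$ gives b). □

## 4. The leading term of the error and its removal

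Throughout this section we assume:

**(R)** $f$ is smooth with bounded derivatives of all orders, $\inf_\Lambda f>0$, and $\Omega$ is a nonempty smoothly bounded open set.

The last condition holds if the others do and the free boundary is nonempty and has no singular points; see [8] and [14].

Let $t$ be the signed distance from $\Gamma$, positive in $\Omega$, and let $\nu=\nabla t$ be the inner normal. By elliptic regularity $u|_\Omega$ has an extension $\bar u\in C_c^\infty(\mathbf R^d)$. Since $u$ and $\nabla u$ vanish on $\Gamma$, the quotient $\bar u/t^2$ is smooth near $\Gamma$ and equals $f/2$ on $\Gamma$. A point of $\Gamma$ is *flat* if all principal curvatures vanish there.

In Subsections 4.1–4.3 we take $D\supset\overline\Omega$ and $F=f+h^2g$, where $g$ is a fixed smooth function which is bounded together with all its derivatives. Let $w$ solve

$$\Delta w=g-\tfrac1{12}\,q(\partial)u\quad\text{in }\Omega,\qquad w=-\tfrac1{24}\,q(\nu)\,f\quad\text{on }\Gamma, \tag{8}$$

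and extend it to a function in $C_c^\infty(\mathbf R^d)$. Constants may now depend on all fixed data, but not on $h$ or on the position of the grid, and $h$ is sufficiently small.

### 4.1. Dependence on the position of the grid

We define $U(x)$ for *every* $x\in\mathbf R^d$ by solving (3) on the grid $x+h\mathbf Z^d$. We put

$$v=U-u,\qquad z=h^{-2}v-w,\qquad\delta_kV=V(\cdot+hk)-V.$$

**Lemma 4.1.** *There is $c_1>0$ such that, with $c_2=c_1+k_0$, the following holds.*

*a) $|v|\le Ch^2$. Moreover $U>0$ where $t\ge c_1h$, $U=0$ where $t\le-c_1h$, and $\min\{U,F-L_hU\}=0$ on all of $\mathbf R^d$.*

*b) $v+C|x|^2$ is convex, and $v$ has Lipschitz constant at most $Ch$.*

*c) Where $t\ge c_2h$ we have $L_hz=O(h^2)$ and $|\delta_kz|\le Ch/t$ for $|k|\le k_0$.*

*d) For fixed $c>0$ and almost every $x$ we have $|\partial_\ell v(x)|\le Ch^{15/8}$ whenever $\ell$ is a unit tangent vector at a point $y\in\Gamma$ with $|x-y|\le ch$.*

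*Proof.* a) The bound follows from Theorem 3.2 c) and Lemma 2.1. Since $u\ge ct^2$ in $\Omega$, it implies the assertion on positivity.

Suppose that $U(x_0)>0$ and $\rho:=-t(x_0)-k_0h>0$. We have $F\ge c>0$ on $\Lambda$. Apply the maximum principle to $U-c|x-x_0|^2/(2d)$ on the points of $x_0+h\mathbf Z^d$ in $B_\rho(x_0)\cap\{U>0\}$. It yields a point of $\Lambda$ at which $U>c\rho^2/(2d)$. Hence $\rho\le Ch$. Outside $D$ it follows that $F-L_hU=F>0$.

b) The function $V=\frac12(U(\cdot+y)+U(\cdot-y))$ is nonnegative, and $L_hV\le F+C|y|^2$. By Lemma 2.1 a), $U\le V+C|y|^2$. Thus $U+C|x|^2$ is midpoint convex and locally bounded, hence convex. Since $\nabla u$ is Lipschitz continuous, the same is true of $v+C|x|^2$ with a larger $C$. Comparing one-sided derivatives with difference quotients of step $h$ and using a) gives the Lipschitz bound.

c) The first assertion follows from a), (2) and (8). The second is trivial for $t\le Ch$. Otherwise $z$ differs by $O(h^2)$ from a bounded solution of $L_hV=0$ on the grid in $B_{t(x)/2}(x)$, and Lemma 2.2 applies.

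d) For almost every $x$, the function $U$ is differentiable at all points of $x+h\mathbf Z^d$. On such a grid consider $p=\partial_\ell U-\partial_\ell\bar u$.

Where $U>0$ we may differentiate $L_hU=F$. Since $\Delta\bar u-f$ vanishes with all derivatives on $\overline\Omega$, we get $L_hp=O(h^2)$ there. Where $U=0$ we have $\nabla U=0$. Furthermore

$$|\partial_\ell\bar u(\xi)|\le Ch\,(|\xi-y|+h)\qquad\text{if }t(\xi)=O(h), \tag{9}$$

because $\ell\cdot\nabla t(\xi)=O(|\xi-y|)$. By b), $|p|\le Ch$ wherever $t\ge-c_2h$.

We construct a barrier. The first Dirichlet eigenvalue of the hemisphere around $\nu(y)$ is $d-1>\frac78(\frac78+d-2)$. Let $\phi>0$ be the first eigenfunction of a slightly larger cap, and put $\Pi(\xi)=|\xi|^{7/8}\phi(\xi/|\xi|)$. On a cone $\{\xi\cdot\nu(y)\ge-\vartheta|\xi|\}$ with small $\vartheta>0$, the function $\Pi$ is comparable to $|\xi|^{7/8}$, and $-\Delta\Pi$ is comparable to $|\xi|^{-9/8}$. By Taylor's formula, $L_h\Pi\le0$ in this cone for $|\xi|\ge Nh/2$, if $N\geq 2c_2$ is a large constant.

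Put $y'=y-Nh\nu(y)$. For a small fixed $r$, every $\xi\in B_{2r}(y)$ with $t(\xi)\ge-c_2h$ has $\xi-y'$ in this part of the cone. Let $E$ be the set of grid points in $B_r(y)\cap\{U>0\}$. At a point of $\partial E$ either $U=0$ and (9) applies, or $|\xi-y|\ge r$. In both cases $|p|\le Ch\,\Pi(\xi-y')$. The maximum principle gives

$$|p|\le Ch\,\Pi(\cdot-y')+Ch^2p_0\quad\text{on }E.$$

Together with (9), this proves d) if $U(x)>0$. If $U(x)=0$, then (9) alone suffices. □

### 4.2. An exponential sum

We write $\mathrm e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|$ for the distance of $\theta$ from $\mathbf Z$. The following is a weighted form of the classical argument of Kusmin, Landau and van der Corput; see [11].

**Lemma 4.2.** *Let $\varphi$ be a $C^2$ function with $1/C_0\le|\varphi''|\le C_0$ on an interval of length at most $C_0$, and let $s_n=s_0+nh$ run through this interval. Suppose that*

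$$\Phi(s,\theta)=\sum_{m\ne0}c_m(s)\,\mathrm e(m\theta),\qquad|c_m(s)|\le C_0m^{-2},$$

*has Lipschitz constant at most $C_0h^{-1/8}$ with respect to $s$. Then*

$$\Big|h\sum_n\Phi\big(s_n,\varphi(s_n)/h\big)\Big|\le C(C_0)\,h^{1/2}.$$

*Proof.* The last point $s_n$ and the frequencies $|m|>h^{-1/2}$ contribute $O(h^{1/2})$. For any other $m$ put

$$\delta=(|m|h)^{1/2},\qquad\theta_n=m\varphi(s_n)/h,\qquad\omega_n=\theta_{n+1}-\theta_n .$$

The sequence $\omega_n$ is monotone with gaps comparable to $\delta^2$, and its range has length $O(|m|)$. Hence $\|\omega_n\|\le\delta$ for only $O(|m|/\delta)$ indices, which contribute $O(\delta m^{-2})$.

The other indices form $O(|m|)$ blocks, in each of which $\omega_n$ stays between consecutive integers. There we write

$$\mathrm e(\theta_n)=\lambda_n\big(\mathrm e(\theta_{n+1})-\mathrm e(\theta_n)\big),\qquad\lambda_n=-\tfrac12-\tfrac i2\cot\pi\omega_n .$$

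On each block the maximum modulus and the variation of $\lambda_n$ are $O(1/\delta)$. Over all blocks, $\sum|\lambda_n|^2\le C|m|\delta^{-3}=C/(h\delta)$. By summation by parts and the Cauchy–Schwarz inequality, frequency $m$ contributes at most

$$C\delta m^{-2}+Ch^{1/2}\delta^{-1/2}V_m,\qquad V_m^2:=\sum_n|c_m(s_{n+1})-c_m(s_n)|^2 .$$

The first terms sum to $O(h^{1/2})$. Parseval's identity gives $\sum_mV_m^2\le Ch^{3/4}$, and $\sum_{1\le|m|\le h^{-1/2}}(|m|h)^{-1/2}\le Ch^{-3/4}$. So the second terms also sum to $O(h^{1/2})$. □

### 4.3. The expansion

**Theorem 4.1.** *Assume (R), let $D\supset\overline\Omega$ and $F=f+h^2g$, and let $Q\subset\Omega$ be compact. For any stencil the following holds uniformly for $x\in Q$ as $h\to0$.*

*a) The mean of $U-u-h^2w$ over $x+[0,h]^d$ is $O(h^3|\log h|)$.*

*b) If $\Gamma$ has no flat points, then $U(x)=u(x)+h^2w(x)+O(h^{5/2})$.*

*c) If the flat points have surface measure zero, then $U(x)=u(x)+h^2w(x)+o(h^2)$.*

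*Proof.* Fix $\rho>0$ with $4\rho<\operatorname{dist}(Q,\Gamma)$. For $x_0\in Q$ let $\zeta$ be a fixed radial probability density in $C_c^\infty(B_\rho)$, translated to $x_0$. Let $G$ solve $\Delta G=\zeta$ in $\Omega$ with $G=0$ on $\Gamma$, and put $G=0$ on $\Lambda$. Then $G$ is smooth on $\overline\Omega$, with bounds independent of $x_0$. We set

$$J(x)=h^d\sum_{y\in x+h\mathbf Z^d}z(y)\zeta(y).$$

Step 1: We show that

$$z(x)=J(x)+O(h)\qquad\text{for }x\in x_0+[0,h]^d. \tag{10}$$

By Lemma 4.1 c), on the grid through $x$ we have $z=z_0+O(h^2)$ in $B_{3\rho}(x_0)$, where $L_hz_0=0$. Repeated use of Lemma 2.2 bounds the difference quotients of $z_0$ up to order three in $B_{2\rho}(x_0)$.

Put $\tilde z(\xi)=\sum_yz_0(y)\psi((\xi-y)/h)$. Because of the spline factors in $\psi$, the derivatives of $\tilde z$ up to order three are averages of these difference quotients, and $\tilde z=z_0+O(h)$ on the grid. Since $L_h\tilde z=0$, we have $\Delta\tilde z=O(h)$ in $B_\rho(x_0)$. The mean value formula gives $\tilde z(x_0)=\int\tilde z\zeta+O(h)$. Replacing the integral by its Riemann sum proves (10).

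Step 2: We show that

$$\int z\zeta\,dx=O(h|\log h|). \tag{11}$$

In $\Omega$ near $\Gamma$, both $G$ and $\nabla t\cdot\nabla u$ are smooth multiples of $t$, the latter with a positive factor. Hence there is a smooth compactly supported vector field $X$ such that $G_0:=G-X\cdot\nabla u\in C_c^\infty(\Omega)$. The function

$$G+X\cdot\nabla v=G_0+X\cdot\nabla U$$

vanishes almost everywhere on $\{U=0\}$. By complementarity its product with $L_hU-F$ vanishes almost everywhere. With $\varrho=L_hu-F$ we obtain

$$0=\int\varrho\,G+\int v\,\big(L_hG-\operatorname{div}(\varrho X)\big)+\int(L_hv)\,X\cdot\nabla v=:I_1+I_2+I_3 .$$

We begin with $I_1$. By (2) and (8), in $\Omega$ we have

$$\varrho(x)=-h^2\Delta w(x)+O(h^4)-h^{-2}\sum_ka_k(\bar u\chi_\Lambda)(x+hk).$$

The last sum vanishes unless $x=y+h\tau\nu(y)$ with $y\in\Gamma$ and $0<\tau\le k_0$. At such points

$$h^{-2}(\bar u\chi_\Lambda)(x+hk)=\tfrac12f(y)\min\{0,\tau+k\cdot\nu\}^2+O(h),$$

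while $G(x)=h\tau\,\partial_\nu G(y)+O(h^2)$ and $dx=h(1+O(h))\,d\tau\,dS$. We use $\int_0^s\tau(s-\tau)^2d\tau=s^4/12$ and $\sum_{k\cdot\nu<0}a_k(k\cdot\nu)^4=q(\nu)$. Then (8) and Green's formula give

$$I_1=-h^2\int_\Omega G\,\Delta w-\frac{h^2}{24}\int_\Gamma q(\nu)f\,\partial_\nu G\,dS+O(h^3)=-h^2\int w\zeta+O(h^3).$$

For $I_2$ we use the identity

$$L_hG-\operatorname{div}(\varrho X)=L_hG_0+(L_hX)\cdot\nabla u+h^{-2}\sum_ka_k\,\delta_kX\cdot\delta_k\nabla u+X\cdot\nabla F-\varrho\operatorname{div}X .$$

The right-hand side is bounded, because $\nabla u$ is Lipschitz continuous. The left-hand side equals $\zeta+O(h^2)$ where $t\ge c_2h$. Moreover $v=0$ where $t\le-c_2h$, and the remaining layer has volume $O(h)$. Hence $I_2=\int v\zeta+O(h^3)$.

Finally, summation and integration by parts give

$$I_3=\frac1{4h^2}\sum_ka_k\int(\delta_kv)^2\operatorname{div}X-\frac1{2h^2}\sum_ka_k\int\delta_kv\;\delta_kX\cdot\nabla v(\cdot+hk).$$

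By Lemma 4.1 a), b) and c),

$$|I_3|\le C\sum_ka_k\int|\delta_kv|\le Ch^3+Ch^2\int_{t\ge c_2h}\frac ht\,dx\le Ch^3|\log h| .$$

This proves (11). The mean of $J$ over a grid cell is $\int z\zeta$, so a) follows from (10).

Step 3: We express $J$ as a sum over a boundary layer. The sum of $GL_hz-zL_hG$ over any grid is zero. The summand equals $-z\zeta+O(h^2)$ where $t\ge c_2h$, and it vanishes where $t\le-c_2h$. Choose $\beta\in C_c^\infty(\mathbf R)$ with $\beta=1$ on $[-c_2,c_2]$, and put

$$P(x)=\beta\Big(\frac{t(x)}h\Big)\sum_ka_k\Big(\frac{G(x)}h\,z(x+hk)-z(x)\,\frac{G(x+hk)}h\Big). \tag{12}$$

Then

$$J(x)=h^{d-1}\sum_{y\in x+h\mathbf Z^d}P(y)+O(h^2). \tag{13}$$

Averaging over a cell and using (11) gives

$$h^{-1}\int P=O(h|\log h|). \tag{14}$$

In any layer $|t|\le ch$ the function $P$ has the following properties.

(i) It is bounded and has Lipschitz constant $O(1/h)$.

(ii) Along each segment of length $O(h)$ its derivative has variation $O(1/h)$.

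(iii) Almost everywhere $\partial_\ell P=O(h^{-1/8})$ if $|\ell|\le1$ and $\ell\cdot\nabla t=O(h)$.

Indeed, $z$ has these properties by Lemma 4.1 a), b) and d). So do $\beta(t/h)$, every fixed smooth function, and $G/h$, which is a smooth multiple of $\max\{0,t/h\}$. The properties are preserved under products and under shifts by $hk$.

Step 4: Near a point which is not flat we write $\Gamma$ as a graph $y_d=\varphi(y')$, after permuting the coordinates. The Hessian of $\varphi$ is not zero. Hence on a small ball $|\partial_j^2\varphi|\ge c>0$ for a direction $j\in\mathbf Z^{d-1}$ of the form $e_i$ or $e_i+e_l$, $i\ne l$.

Let $\eta$ be a smooth function supported in a small neighborhood of this point, and put

$$\Psi(y',\tau)=(\eta P)\big(y',\varphi(y')+h\tau\big),\qquad\Phi(y',\theta)=\sum_{n\in\mathbf Z}\Psi(y',\theta+n).$$

The function $\Psi$ is supported in $|\tau|\le C$. By (i) and (ii), the Fourier coefficients $c_m(y')$ of $\Phi$ are $O(m^{-2})$ for $m\ne0$. By (iii), $\Phi$ has Lipschitz constant $O(h^{-1/8})$ in $y'$. Now

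$$h^{d-1}\sum_{y\in x+h\mathbf Z^d}(\eta P)(y)=h^{d-1}\sum_{y'\in x'+h\mathbf Z^{d-1}}\Phi\Big(y',\frac{x_d-\varphi(y')}h\Big).$$

The term $c_0$ gives a Riemann sum for $\int c_0\,dy'=h^{-1}\int\eta P$, with error $O(h^{7/8})$. To $\Phi-c_0$ we apply Lemma 4.2 on each of the $O(h^{2-d})$ grid lines in direction $j$. The result is

$$h^{d-1}\sum_{y\in x+h\mathbf Z^d}(\eta P)(y)=h^{-1}\int\eta P+O(h^{1/2}). \tag{15}$$

If there are no flat points, we sum (15) over a finite partition of unity. Then (13), (14) and (10) give $z(x_0)=O(h^{1/2})$, which is b).

In case c) the flat points form a compact null set. Given $\varepsilon>0$, we use one further member $\eta_0$ of the partition, equal to one near this set, whose support meets $\Gamma$ in measure at most $\varepsilon$. By (i), both the sum and the integral term in (15) are bounded by $C\varepsilon+o(1)$ for $\eta_0$. Letting $h\to0$ and then $\varepsilon\to0$ proves c). □

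**Remark 4.1.** a) Since $w<0$ on $\Gamma$, the order two in Theorem 3.2 c) cannot be improved.

b) In case b), Richardson extrapolation $(4U_{h/2}-U_h)/3$ has error $O(h^{5/2})$ on $Q$, already for the $(2d+1)$-point stencil.

c) If $f$ is analytic near $\Gamma$, then $\Gamma$ is analytic by [14]. Its components are compact, so the hypothesis of case c) holds automatically.

### 4.4. A modified scheme

The Mehrstellen method uses the right-hand side $f+\frac{h^2}{12}L_hf$. By (8), this removes the source term of $w$ but not its boundary values. These are removed by raising the obstacle.

**Theorem 4.2.** *Assume (R). Let the stencil be isotropic, and let $D$ be any bounded open set with $\partial D\cap\Gamma=\emptyset$. Let $Y$ solve*

$$\min\Big\{Y-\frac{h^2}{24}f,\;\;f+\frac{h^2}{12}L_hf-L_hY\Big\}=0\quad\text{on }D_h, \tag{16}$$

*with $Y=\max\{u,h^2f/24\}$ on $\partial D_h$. Let $Q\subset\Omega$ be compact.*

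*a) If $\Gamma$ has no flat points, then $\max_{Q\cap D_h}|Y-u|=O(h^{5/2})$.*

*b) If the flat points have surface measure zero, then $\max_{Q\cap D_h}|Y-u|=o(h^2)$.*

*Proof.* Take $g=\Delta f/24$, and let $U$ be the function of Theorem 4.1, computed on a ball containing $\overline\Omega$. In $\Omega$ we have $q(\partial)u=\Delta f$. Hence the solution of (8) is $w=-f/24$.

The function $Y-h^2f/24$ satisfies (3) with right-hand side

$$f+\tfrac{h^2}{24}L_hf=f+h^2g+O(h^4).$$

The points of $\partial D_h$ keep a fixed distance from $\Gamma$. At those in $\Lambda$, both $Y-h^2f/24$ and $U$ vanish. At those in $\Omega$ we have $Y=u$, so the two functions differ by $O(h^{5/2})$ in case a) and by $o(h^2)$ in case b). Lemma 2.1 extends this bound to $D_h$. A second application of Theorem 4.1 completes the proof. □

Problem (16) is an LCP with the same M-matrix $A$ as (3), so the iterations of [1] apply unchanged. It requires no information about $\Gamma$. In the Dirichlet problem of Remark 2.1, its exterior values are the given boundary data for small $h$.

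## 5. Examples

In both examples the stencil is supported in $\{-1,0,1\}^d$. On functions of one coordinate, $L_h$ is then the three-point difference quotient.

*Example 5.1.* We explain the number $1/24$. Let $p$ satisfy

$$\min\{p(\tau),\;1-p(\tau+1)+2p(\tau)-p(\tau-1)\}=0,\qquad\tau\in\mathbf R. \tag{17}$$

Suppose that $p=0$ for large negative $\tau$, and that $p-\tau^2/2$ is bounded for $\tau\ge0$.

On each coset of $\mathbf Z$ the sequence $p$ is convex. It therefore vanishes up to a last zero $\theta$, and from there on it equals $(\tau^2-\theta^2)/2$. The condition $0<p(\theta+1)\le1$ gives $|\theta|\le1/2$. Hence

$$p(\tau)=\tfrac12\big(\tau^2-\|\tau\|^2\big)\quad(\tau\ge0),\qquad p(\tau)=0\quad(\tau\le0). \tag{18}$$

For a plane free boundary parallel to the grid, the error is thus $-\frac12h^2f\|\tau\|^2$ at every distance. It depends on the position of the grid, and its mean is $-h^2f/24$. Along a curved boundary this averaging takes place on a single grid.

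*Example 5.2.* We show that for $d=2$ the exponent $5/2$ cannot be increased in an estimate which is uniform in the position of the grid. Let

$$u=\max\{0,1-|x|^2\}^2,\qquad f=16|x|^2-8\quad\text{in }B_2,$$

and extend $f$ so that (R) holds. Take any $g$, and $x_0=0$ in the proof of Theorem 4.1. On $\Gamma$ we have $f=8$ and $\partial_\nu G=-1/(2\pi)$. By (10) and (13),

$$\operatorname{av}_{[0,h]^2}\big[z(x)\,\mathrm e(-x_2/h)\big]=\int_\Gamma\Theta_h(y)\,\mathrm e(-y_2/h)\,dS+O(h), \tag{19}$$

where

$$\Theta_h(y)=\int P\big((1-h\tau)y\big)\,\mathrm e(\tau y_2)\,(1-h\tau)\,d\tau$$

and $\tau$ ranges over the support of $\beta$. This function is bounded and has Lipschitz constant $O(h^{-1/8})$.

Let $y=\pm e_2$. By Lemma 4.1 the functions $U(y+h\xi)/(8h^2)$ are locally uniformly bounded and Lipschitz continuous. Every limit depends only on $\tau=\xi\cdot\nu$ and satisfies the assumptions of Example 5.1. It is therefore (18). Thus $z$ tends to a function $z_\infty$ with $z_\infty(\tau)=-4\|\tau\|^2-w(y)$ for $\tau\ge0$.

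By (12), $P$ tends to $\partial_\nu G\,(W(\tau)-W(\tau-1))$, where

$$W(\tau)=\max\{0,\tau\}\,z_\infty(\tau+1)-\max\{0,\tau+1\}\,z_\infty(\tau).$$

The sum of this limit over $\tau\in\theta+\mathbf Z$ telescopes to $\partial_\nu G\,(4\|\theta\|^2+w(y))$. Its Fourier coefficients at $\pm1$ equal $1/\pi^3$. Hence $\Theta_h(\pm e_2)\to1/\pi^3$.

Subtract from $\Theta_h$ the affine function of $y_2$ which agrees with it at $\pm e_2$. The remainder contributes $O(h^{7/8}|\log h|)$ to (19). To see this, estimate directly on arcs of length $h^{1/2}$ around $\pm e_2$ and integrate by parts once elsewhere. To the affine function we apply the stationary phase formula. We find that (19) equals

$$\frac2{\pi^3}\,h^{1/2}\cos\Big(\frac{2\pi}h-\frac\pi4\Big)+o(h^{1/2}).$$

For $h=1/N$ and large $N$ it follows that

$$\max_{[0,h]^2}|U-u-h^2w|\ge c\,h^{5/2}$$

with $c>0$. For an isotropic stencil, $g=\Delta f/24$ and $D\supset\overline\Omega$, the same lower bound holds for the error of (16).

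**Final remark.** The constant $\gamma$ in Theorems 3.2 a) and 3.3 is given by an explicit integral, which we have not evaluated numerically. The constants for general stencils come from a compactness argument, and those of Section 4 depend on the free boundary. Verified enclosures of order $5/2$ would therefore require computable bounds for the geometry of $\Gamma$.

## References

[1] Alefeld, G., Schäfer, U.: Iterative methods for linear complementarity problems with interval data. Computing *70*, 235–259 (2003).

[2] Alefeld, G., Wang, Z., Shen, Z.: Enclosing solutions of linear complementarity problems for H-matrices. Reliab. Comput. *10*, 423–435 (2004).

[3] Andersson, J., Lindgren, E., Shahgholian, H.: Optimal regularity for the no-sign obstacle problem. Comm. Pure Appl. Math. *66*, 245–262 (2013).

[4] Baiocchi, C.: Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle. Lecture Notes in Math. *606*, 27–34. Springer, Berlin 1977.

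[5] Bertozzi, A. L., Constantin, P.: Global regularity for vortex patches. Comm. Math. Phys. *152*, 19–28 (1993).

[6] Blank, I.: Sharp results for the regularity and stability of the free boundary in the obstacle problem. Indiana Univ. Math. J. *50*, 1077–1112 (2001).

[7] Brezzi, F., Caffarelli, L. A.: Convergence of the discrete free boundaries for finite element approximations. RAIRO Anal. Numér. *17*, 385–395 (1983).

[8] Caffarelli, L. A.: The obstacle problem revisited. J. Fourier Anal. Appl. *4*, 383–402 (1998).

[9] Cheng, X.-L., Xue, L.: On the error estimate of finite difference method for the obstacle problem. Appl. Math. Comput. *183*, 416–422 (2006).

[10] Dupuis, P., Wang, H.: On the convergence from discrete to continuous time in an optimal stopping problem. Ann. Appl. Probab. *15*, 1339–1366 (2005).

[11] Graham, S. W., Kolesnik, G.: Van der Corput's method of exponential sums. Cambridge University Press, Cambridge 1991.

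[12] Howison, S.: A matched asymptotic expansions approach to continuity corrections for discretely sampled options. Part 2: Bermudan options. Appl. Math. Finance *14*, 91–104 (2007).

[13] Jovanović, B. S., Süli, E.: Analysis of finite difference schemes. Springer, London 2014.

[14] Kinderlehrer, D., Nirenberg, L.: Regularity in free boundary problems. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) *4*, 373–391 (1977).

[15] Lawler, G. F., Limic, V.: Random walk: a modern introduction. Cambridge University Press, Cambridge 2010.

[16] Monneau, R.: Pointwise estimates for Laplace equation. Applications to the free boundary of the obstacle problem with Dini coefficients. J. Fourier Anal. Appl. *15*, 279–335 (2009).

[17] Nitsche, J.: $L_\infty$-convergence of finite element approximations. Lecture Notes in Math. *606*, 261–274. Springer, Berlin 1977.

[18] Nochetto, R. H., Siebert, K. G., Veeser, A.: Pointwise a posteriori error control for elliptic obstacle problems. Numer. Math. *95*, 163–195 (2003).

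[19] Schäfer, U.: An enclosure method for free boundary problems based on a linear complementarity problem with interval data. Numer. Funct. Anal. Optim. *22*, 991–1011 (2001).

[20] Stein, E. M.: Singular integrals and differentiability properties of functions. Princeton University Press, Princeton 1970.
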